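\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}

\title{Universal importance sampling for L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a multidimensional L\'evy process and a resolution $\delta>0$, we construct a change of measure, a mixture of piecewise Esscher transforms, which does not depend on the pay-off. If the process has moments of all orders, then for every $\eta\in(0,1)$ and every path-dependent pay-off with values in $[0,1]$, the second moment of the estimator is at most $C_\eta p^{2-\eta}$. Here $p$ is the price of the pay-off enlarged by $\delta$ in a Skorokhod-type distance. The bound is non-asymptotic, and requires no concavity, no exponential moment, no regularity of the tails and no large deviation principle. We find the exact condition on the L\'evy measure under which such a change of measure exists. For bounded jumps, a case to which every L\'evy process reduces when the pay-off is determined before the exit from a ball, the bound becomes $p^2\exp(O(L/\log L))$ as $L=\log(1/p)\to\infty$. In the worst case, no measure chosen independently of the pay-off improves this order. In the small-noise regime of Genin and Tankov, with one exponential moment, the same construction is asymptotically efficient for all pay-offs, concave or not, which satisfy continuity, growth and non-degeneracy conditions.
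\end{abstract}

\section{Introduction}

The purpose of this paper is to show that an efficient importance sampling measure for a L\'evy process can be chosen once, from the model alone, and then used for all path-dependent pay-offs that are stable under small perturbations of the path.

Let $X$ be an $\RR^d$-valued L\'evy process with law $\PP$, observed on $[0,T]$. One may think of $X$ as the vector of log-prices of $d$ assets. We wish to compute the price $\EE[F(X)]$ of a nonnegative pay-off $F$. Importance sampling draws $X$ from another measure $\QQ$ and averages independent copies of $F\,d\PP/d\QQ$. The number of copies needed for a given relative accuracy is governed by the ratio of the second moment
$$
\MM(F)=\EE^{\QQ}\Big[\Big(F\frac{d\PP}{d\QQ}\Big)^2\Big]=\EE\Big[F^2\frac{d\PP}{d\QQ}\Big]
$$
to its lower bound $\EE[F]^2$. Plain Monte Carlo has $\MM(F)=\EE[F]$ for an indicator. A scheme is called logarithmically efficient if $\MM(F)=\EE[F]^{2-o(1)}$ as the price tends to zero.

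The known efficient schemes use information on the pay-off, on the tails of $X$, or on both.
\begin{itemize}
\item A deterministic exponential change of measure can be fitted to the pay-off through a large deviation principle. This was done for Gaussian models in \cite{ghs,gr}. Genin and Tankov \cite{gt} treat L\'evy processes with the path-dependent Esscher transform, whose density is proportional to $\exp\int X_t\cdot\theta(dt)$ for a signed measure $\theta$. Starting from the large deviation principle of L\'eonard \cite{leonard} (see also \cite{ls,mog}), they compute the asymptotically optimal $\theta$ by convex duality. They assume that $\log F$ is concave, that $X$ has an exponential moment, and that its cumulant generating function has bounded domain.
\item Without concavity a single transform may fail badly \cite{gw}. For light tails the remedies are mixtures of transforms \cite{sb,sf} and state-dependent transforms \cite{dw}. Mixtures which do not depend on the event were introduced in \cite{bnw} for finite-dimensional light-tailed problems.
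\item Without exponential moments one changes the large jumps instead. See \cite{js} for subexponential sums, and \cite{cbrz,wr} for path events of regularly varying L\'evy processes. The samplers of \cite{dm} cover light and heavy tails for random vectors, under asymptotic regularity assumptions on the law and on the loss.
\end{itemize}

The main contribution of this paper is a sampling measure $\QQ$, defined for every L\'evy process and every resolution $\delta$, together with a pointwise bound on its likelihood ratio (Theorem \ref{point.thm}). Up to explicit correction factors, the bound reads
$$
\frac{d\PP}{d\QQ}(x)\lesssim \PP[\text{$X$ is within $\delta$ of $x$}]^{1-\eta},
$$
where paths are compared after a time change that fixes a chosen grid of dates. No limit is taken, and the constants depend only on the dimension. Let $F$ take values in $[0,1]$, and let $p$ be the price of its $\delta$-enlargement. We deduce the following (Theorems \ref{moment.thm} and \ref{sharp.thm}).
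\begin{itemize}
\item If $X$ has moments of all orders, then $\MM(F)\le C_\eta p^{2-\eta}$ for all $F$ and all $\eta\in(0,1)$. More precisely, a measure with this property exists if and only if the masses that the L\'evy measure gives to the cubes of a lattice, away from the origin, are summable to every positive power.
\item If the jumps are bounded, then $\MM(F)\le p^2\exp(O(L/\log L))$ as $L=\log(1/p)\to\infty$. There is a compound Poisson process for which no measure independent of $F$ achieves a smaller order.
\end{itemize}
Because the dependence on the model is explicit, efficiency in an asymptotic regime follows by substitution. In the regime of \cite{gt} we remove both concavity and the assumption of a bounded domain. We also cover the continuously sampled Asian option, for which the continuity hypothesis of \cite{gt} was left unverified. For power tails, the same estimate gives bounded relative error under the conditions of Proposition \ref{power.prop}.

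The starting point of the proof is the duality of \cite{gt}. We apply it to a tube around the observed path, whose indicator is log-concave whatever the pay-off may be. The dual variable is an Esscher parameter, and the width of the tube produces a penalty proportional to its total variation. This penalty pays for guessing the parameter at random. Comparing a mixture with the best member of a family is the principle of universal coding \cite{shtarkov,willems}, and suprema of exponential tilts are used in a related way in \cite{augeri}. Treating durations as unknowns, which leads to a constant Hamiltonian, is familiar from the computation of most likely paths; see \cite{ps} for L\'evy noise. The remaining ingredient is a lower bound on tube probabilities that is uniform over all tilted laws, however degenerate. We derive it from a rounding argument of B\'ar\'any and Grinberg \cite{bg}.

Section \ref{constr.sec} introduces the notation and constructs $\QQ$. Section \ref{main.sec} states and proves the main results. Section \ref{ex.sec} applies them to several asymptotic regimes, and Section \ref{impl.sec} discusses the cost of the estimator. The tube estimate is proved in the Appendix.

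\section{A mixture of piecewise Esscher transforms}\label{constr.sec}

Throughout, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes a constant, at least $1$, which depends only on $d$ and may change from line to line. We fix $\delta>0$ and set $\rho=\delta/(125d)$.

\paragraph{Decomposition of the process}
Let $\Gamma$ be the Gaussian covariance and $\nu$ the L\'evy measure of $X$. A jump is \emph{large} if its length exceeds $\rho$. Write
$$
X_t=bt+Z_t+\sum_{s\le t}\Delta X_s\mathbf 1_{|\Delta X_s|>\rho},
$$
where $Z$ is a centered L\'evy process without large jumps. Its cumulant generating function
$$
G(\theta)=\frac12\theta\cdot\Gamma\theta+\int_{|z|\le\rho}(e^{\theta\cdot z}-1-\theta\cdot z)\,\nu(dz)
$$
is finite, smooth, convex and nonnegative on $\RR^d$. The activity of $X$ at scale $\rho$ is measured by
$$
h=T\Big(\frac{\tr\Gamma}{\rho^2}+\int\Big(\frac{|z|^2}{\rho^2}\wedge1\Big)\nu(dz)\Big),
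$$
a version of Pruitt's function \cite{pruitt} without the drift term.

Partition $\{|z|>\rho\}$ by a lattice of cubes of diameter $\rho$. The pieces of positive $\nu$-measure are called \emph{cells} and denoted by $E_j$. We put
$$
\nu_j=\nu(E_j),\qquad \bar\nu=\sum_j\nu_j,\qquad \Lambda_j(\theta)=\int_{E_j}e^{\theta\cdot z}\nu(dz).
$$
We choose weights $q_j>0$ with $\bar q=\sum_jq_j\le1$. The \emph{standard weights} are $q_j=C^{-1}(1+\operatorname{dist}(0,E_j)/\rho)^{-d-1}$, with $C$ large enough.

\paragraph{Distance between paths}
Let $D$ be the space of right-continuous paths on $[0,T]$ with left limits. We fix a grid $0=t_0<\dots<t_m=T$, with steps $\tau_l=t_l-t_{l-1}$. We always assume that it is \emph{admissible}, meaning that $|b|\tau_l\le\rho$ for all $l$. Define
$$
B(x)=\Big\{y\in D:\ \inf_\lambda\sup_{t\le T}|x_t-y_{\lambda(t)}|<\delta\Big\},
$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,T]$ which fix every $t_l$. If the mesh is at most $\delta$, then $B(x)$ lies in the closed Skorokhod ball of radius $\delta$ around $x$. The enlargements of a pay-off and of an event are
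$$
F^\delta(y)=\sup_{x\in B(y)}F(x),\qquad A^\delta=\bigcup_{x\in A}B(x).
$$
They are measurable, because $B(x)$ is open for the product of the Skorokhod topologies of the grid intervals.

\paragraph{Phases}
Let $T_0=0$. Let $T_i$ be the first time $t>T_{i-1}$ such that $t$ is a grid date, or a large jump occurs at $t$, or $|Z_t-Z_{T_{i-1}}|\ge\rho$. This cuts $(0,T]$ into $N\ge m$ \emph{phases} $(T_{i-1},T_i]$. Phase $i$ lies in the grid interval with index $l(i)$, and the $l$-th grid interval contains $N_l$ phases.

Let $I$ be the set of phases which end with a large jump. For $i\in I$, call this jump $z_i$ and its cell $E_{j_i}$. For $i\notin I$, set $z_i=0$. Finally, let $\xi_i=Z_{T_i}-Z_{T_{i-1}}$, so that $|\xi_i|\le2\rho$. All these quantities are functions of the path of $X$.

\begin{lemma}\label{count.lm}
For every $R\ge0$, $\EE[e^{RN}]\le\exp(Rm+e^Rh)$.
\end{lemma}
\begin{proof}
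Until the next grid date, the durations of the phases are independent copies of a variable $\sigma$. By Kolmogorov's inequality, $\PP[\sigma\le t]\le t\bar\nu+t\,\EE|Z_1|^2/\rho^2=th/T$. Comparison with uniform variables gives $\PP[N_l-1\ge k]\le(h\tau_l/T)^k/k!$. Hence $\EE[e^{R(N_l-1)}]\le\exp(e^Rh\tau_l/T)$, and the $N_l$ are independent.
\end{proof}

\paragraph{The sampling measure}
For $u\in\mathbb Z^d$, let $\vartheta(u)$ be a minimizer of $G$ on the cube $\rho^{-1}(u+[-\frac12,\frac12]^d)$. Fix a depth $K\in\{1,2,\dots\}\cup\{\infty\}$. A finite depth makes the likelihood ratio computable by a finite recursion, and suffices for prices down to $e^{-K}$. Draw independently:
\begin{itemize}
\item integers $n_1,\dots,n_m\ge1$, each equal to $n$ with probability $1/(n(n+1))$;
\item a random walk $u_0=0,u_1,u_2,\dots$ on $\mathbb Z^d$, whose steps equal $u$ with probability $c_0e^{-|u|}$, where $c_0$ is the normalizing constant.
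\end{itemize}
Phase $i$ is \emph{active} if
$$
|u_i|\le K+d,\qquad n_{l(i)}\le9K^2,\qquad \kappa_i:=\frac{n_{l(i)}}{\tau_{l(i)}}-G(\vartheta(u_i))\ge0.
$$
During an active phase, $Z$ follows its Esscher transform with parameter $\vartheta(u_i)$, and the large jumps have intensity
$$
\kappa_i\sum_jq_j\,\frac{e^{\vartheta(u_i)\cdot z}}{\Lambda_j(\vartheta(u_i))}\,\mathbf 1_{E_j}(z)\,\nu(dz).
$$
From the first phase which is not active onwards, the original dynamics is used. We let $\QQ$ be the average of $\PP$ and of the law of the resulting path. The next lemma shows that the phases do not accumulate.

\begin{lemma}\label{explosion.lm}
Given $(n,u)$, the expected number of phases of this construction in the $l$-th grid interval is at most $C(n_l\wedge9K^2+h\tau_l/T)$.
\end{lemma}
\begin{proof}
Let $g=(n_l\wedge9K^2)/\tau_l$. In each phase the Esscher parameter $\theta$, which is $0$ under the original dynamics, satisfies $G(\theta)\le g$. Large jumps occur at rate at most $g+h/T$.

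Put $\beta=\sqrt d\log(16d)$. The function $\varphi(s)=e^s-1-s$ satisfies $\varphi(s+t)\le C(\varphi(s)+t^2)$ for $|t|\le\beta$. Hence $G(\theta+y)-G(\theta)\le C(g+h/T)$ for $|y|\le\beta/\rho$. By the exponential maximal inequality in the $2d$ coordinate directions, $Z$ moves by $\rho$ within time $t$ with probability at most $\frac18e^{Ct(g+h/T)}$. Therefore each phase, with conditional probability at least $\frac12$, either reaches the grid date or lasts at least $C^{-1}(g+h/T)^{-1}$. The claim follows.
\end{proof}

Thus $\QQ$ is equivalent to $\PP$, and $d\PP/d\QQ\le2$. For a given path, and for $\theta\in(\RR^d)^N$ and $g\in\RR^m$ with $G(\theta_i)\le g_{l(i)}$ for all $i$, define
$$
\Phi(\theta,g)=\sum_{i=1}^N\theta_i\cdot(\xi_i+z_i)-\sum_{l=1}^mg_l\tau_l+\sum_{i\in I}\log\frac{g_{l(i)}-G(\theta_i)}{\Lambda_{j_i}(\theta_i)}.
$$
Suppose that $(n,u)$ makes all $N$ phases of the path active. Put $\theta'_i=\vartheta(u_i)$ and $g'_l=n_l/\tau_l$. Conditionally on $(n,u)$, the density of the construction with respect to $\PP$ is
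$$
\prod_{i=1}^Ne^{\theta'_i\cdot\xi_i-(G(\theta_i')+\bar q\kappa_i-\bar\nu)(T_i-T_{i-1})}\prod_{i\in I}\frac{\kappa_iq_{j_i}e^{\theta_i'\cdot z_i}}{\Lambda_{j_i}(\theta_i')}.
$$
Keeping this one term of the mixture and using $\bar q\le1$, we obtain
\begin{equation}\label{oneterm}
\frac{d\QQ}{d\PP}\ge\frac12\,e^{\bar\nu T+\Phi(\theta',g')}\prod_{l=1}^m\frac1{n_l(n_l+1)}\prod_{i=1}^Nc_0e^{-|u_i-u_{i-1}|}\prod_{i\in I}q_{j_i}.
\end{equation}

\section{Main results}\label{main.sec}

Our first result compares the likelihood ratio at a path with the probability of a neighborhood of that path. It makes no assumption on the L\'evy process.

\begin{theorem}\label{point.thm}
There is a constant $C$, depending only on $d$, such that for every $\eta\in(0,1)$ and $\PP$-almost every $x$,
$$
\frac{d\PP}{d\QQ}(x)\le\max\{\PP[B(x)],e^{-K}\}^{1-\eta}\,W(x),
$$
where
$$
W=\exp\big(CN+Cm\log(2m)+e^{C/\eta}h\big)\prod_{i\in I}\frac1{q_{j_i}}.
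$$
\end{theorem}

\begin{proof}
Fix a path $x$ starting at $0$ whose large jumps lie in cells and do not occur at grid dates. Suppose first that $K<\infty$. If $N>K$, the claim follows from $d\PP/d\QQ\le2$, so we assume $N\le K$. Let $c=36d+18$ be the constant of Lemma \ref{tube.lm}, and write $x^\circ_t=x_t-bt$.

\medskip
Step 1. \emph{A concave maximization problem.} For $\theta\in(\RR^d)^N$, set $\theta_{N+1}=0$ and
$$
v(\theta)=\rho\sum_{i=1}^N|\theta_i-\theta_{i+1}|.
$$
In the notation of \cite{gt}, $v(\theta)/\rho$ is the total variation of the Esscher parameter with atoms $\theta_i-\theta_{i+1}$ at the times $T_i$. Note that $\rho|\theta_i|\le v(\theta)$. We maximize the concave, upper semicontinuous function
\begin{equation}\label{program}
\Phi(\theta,g)-(c+3)v(\theta)\quad\text{subject to}\quad G(\theta_i)\le g_{l(i)}\ \ (i\le N),\quad v(\theta)\le K.
\end{equation}
The point $(0,g^0)$, with $g^0_l=N_l/\tau_l$, is feasible. Since $\log(1/y)\ge-y$,
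\begin{equation}\label{base}
\Phi(0,g^0)=-N+\sum_{i\in I}\log\frac{N_{l(i)}}{\tau_{l(i)}\nu_{j_i}}\ge-N-\bar\nu T.
\end{equation}

A cell has diameter at most $\rho$. Hence, for $i\in I$, the map $\theta_i\mapsto\theta_i\cdot z_i-\log\Lambda_{j_i}(\theta_i)$ is $\rho$-Lipschitz. The map $\theta_i\mapsto\theta_i\cdot\xi_i$ is $2\rho$-Lipschitz. Put $S=\sum_lg_l\tau_l$. Using $G\ge0$ and $\log y\le y/2$, we get
$$
\Phi(\theta,g)-\Phi(0,g^0)\le3Nv(\theta)-S+N+S/2.
$$
Every feasible point at least as good as $(0,g^0)$ therefore satisfies
\begin{equation}\label{Sbound}
S\le6Nv(\theta)+2N.
\end{equation}
Since also $g_l\ge0$, the maximum in \eqref{program} is attained. From now on $(\theta,g)$ is a maximizer, $v=v(\theta)$, and
$$
\Xi=\Phi(\theta,g)+\bar\nu T-3v.
$$

\medskip
Step 2. \emph{The mixture contains an approximation of the maximizer.} Let $u_i$ be a lattice point nearest to $\rho\theta_i$, and let $n_l=\lfloor g_l\tau_l\rfloor+1$. Define $\theta'$ and $g'$ as in \eqref{oneterm}. The choice of $\vartheta$ gives
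$$
g'_{l(i)}-G(\theta_i')\ge g_{l(i)}-G(\theta_i)\ge0.
$$
Moreover $|u_i|\le K+d$, and $n_l\le9K^2$ by \eqref{Sbound}. So all phases are active. Since $|\theta_i'-\theta_i|\le\sqrt d/\rho$, the Lipschitz bounds give
$$
\Phi(\theta',g')\ge\Phi(\theta,g)-3\sqrt d\,N-m.
$$
For the weight of this term, we have $\sum_{i\le N}|u_i-u_{i-1}|\le2v+\sqrt d\,N$. By concavity of the logarithm, \eqref{Sbound} and $m\le N$,
\begin{align*}
\sum_l\log(n_l(n_l+1))&\le2m\log(2+S/m)\le2m\log(6N/m)+2m\log(1+v)\\
&\le12N+2m\log(2m)+v.
\end{align*}
Substitution in \eqref{oneterm} yields
\begin{equation}\label{density}
\frac{d\QQ}{d\PP}(x)\ge\exp\big(\Xi-CN-2m\log(2m)\big)\prod_{i\in I}q_{j_i}.
\end{equation}

If $v=K$, comparison with $(0,g^0)$ and \eqref{base} give $\Xi\ge cK-N$, and the theorem follows from \eqref{density}. We may thus assume $v<K$, and it remains to prove
\begin{equation}\label{goal}
\Xi\ge(1-\eta)\log\frac1{\PP[B(x)]}-CN-e^{C/\eta}h.
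\end{equation}

\medskip
Step 3. \emph{The multipliers are durations.} The constraint on $v$ and the constraints with $i\in I$ are not binding. The others satisfy Slater's condition. For $i\notin I$, let $a_i\ge0$ be the Kuhn--Tucker multiplier, so that $a_i(g_{l(i)}-G(\theta_i))=0$. For $i\in I$, put $a_i=1/(g_{l(i)}-G(\theta_i))$. Stationarity in $g_l$ gives
\begin{equation}\label{durations}
\sum_{i:\,l(i)=l}a_i=\tau_l,\qquad\text{and hence}\qquad\sum_ia_iG(\theta_i)=S-|I|.
\end{equation}
Let $\mu_i=\nabla\log\Lambda_{j_i}(\theta_i)$ for $i\in I$, and $\mu_i=0$ otherwise. Then $|\mu_i-z_i|\le\rho$. Put $w_i=a_i\nabla G(\theta_i)+\mu_i$. Stationarity in $\theta$ provides vectors $e_0=0,e_1,\dots,e_N$ with $|e_i|\le(c+3)\rho$ and
$$
\xi_i+z_i-w_i=e_i-e_{i-1},\qquad e_i\cdot(\theta_i-\theta_{i+1})=(c+3)\rho\,|\theta_i-\theta_{i+1}|.
$$
Summation, and summation by parts, give
\begin{equation}\label{kkt}
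\sum_{k\le i}w_k=x^\circ_{T_i}-e_i,\qquad\sum_i\theta_i\cdot w_i=\sum_i\theta_i\cdot(\xi_i+z_i)-(c+3)v.
\end{equation}

Let $\mathcal H=\sum_ia_i(\theta_i\cdot\nabla G(\theta_i)-G(\theta_i))$. By \eqref{durations} and \eqref{kkt},
$$
\Xi-cv=\mathcal H+\sum_{i\in I}\Big(\theta_i\cdot\mu_i-\log\frac{\Lambda_{j_i}(\theta_i)}{\nu_{j_i}}\Big)+\Big(\bar\nu T-\sum_{i\in I}\big(1+\log(a_i\nu_{j_i})\big)\Big).
$$
The terms of the first sum are relative entropies, hence nonnegative. The last bracket is nonnegative because $1+\log y\le y$ and $\sum_ia_i=T$. Therefore
\begin{equation}\label{entropy}
\mathcal H\le\Xi.
\end{equation}

\medskip
Step 4. \emph{An event contained in $B(x)$.} Let $s_i=a_1+\dots+a_i$, with $s_0=0$. The path $x$ and the quantities derived from it remain fixed, while $X$ and $Z$ now denote a random path. Consider the event that $X$ has exactly one large jump in $(s_{i-1},s_i)$ for each $i\in I$, that this jump $\zeta_i$ lies in $E_{j_i}$, and that $X$ has no other large jump. Set $\zeta_i=0$ for $i\notin I$. For $t\in[s_{i-1},s_i]$, define
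$$
U_i(t)=Z_t+\sum_{k<i}\zeta_k,\qquad\bar U_i(t)=\sum_{k<i}w_k+(t-s_{i-1})\nabla G(\theta_i).
$$
Let $\mathcal E$ be the part of this event on which, for all $i$ and all such $t$,
\begin{equation}\label{tube}
|U_i(t)-\bar U_i(t)|\le c\rho,\qquad\Big|U_i(s_i)+\zeta_i-\sum_{k\le i}w_k\Big|\le c\rho.
\end{equation}
We claim that $\mathcal E\subset\{X\in B(x)\}$.

By \eqref{kkt}, the segment $\bar U_i$ joins $x^\circ_{T_{i-1}}-e_{i-1}$ to $x^\circ_{T_{i-1}}+\xi_i+z_i-\mu_i-e_i$. On $\mathcal E$ we therefore have
\begin{equation}\label{close}
|U_i(t)-x^\circ_{T_{i-1}}|\le(2c+6)\rho,\qquad|U_i(t)+\zeta_i-x^\circ_{T_i}|\le(2c+9)\rho.
\end{equation}
Let $\sigma_i$ be the time of the jump $\zeta_i$ if $i\in I$, and $\sigma_i=s_i$ otherwise. Let $\lambda$ be the piecewise affine map with $\lambda(T_i)=\sigma_i$ for $0\le i\le N$. It is nondecreasing. It fixes the grid, by \eqref{durations} and because no phase in $I$ ends at a grid date.

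Put $X_t^\circ=X_t-bt$. For $t\in[T_{i-1},T_i)$, the point $X^\circ_{\lambda(t)}$ is a value of $U_i$ or of $U_{i-1}+\zeta_{i-1}$. Also $|x^\circ_t-x^\circ_{T_{i-1}}|\le\rho$. Thus \eqref{close} gives $|X^\circ_{\lambda(t)}-x^\circ_t|\le(2c+10)\rho$, and this bound holds at $t=T$ as well.

The map $\lambda$ may have flat pieces. Let $\lambda'$ be its affine interpolation at the grid dates and at the times $T_i$, $i\in I$. This map is strictly increasing. For $\alpha\in(0,1)$, the homeomorphism $(1-\alpha)\lambda+\alpha\lambda'$ fixes the grid and matches the large jumps exactly as $\lambda$ does. Since the jumps of $Z$ are at most $\rho$, using it in place of $\lambda$ adds at most $\rho+o(1)$ to the error as $\alpha\to0$. Restoring the drift adds at most $\rho$, by admissibility. Finally $(2c+12)\rho=(72d+48)\rho<\delta$, which proves the claim.

\medskip
Step 5. \emph{The probability of this event.} Define a measure $\widetilde\PP$ as follows. The process $Z$ follows its Esscher transform with parameter $\theta_i$ on $(s_{i-1},s_i]$. The $\zeta_i$, $i\in I$, are independent of $Z$ and of each other, with laws proportional to $e^{\theta_i\cdot z}\mathbf 1_{E_{j_i}}(z)\nu(dz)$. Then $\Delta_i=Z_{s_i}-Z_{s_{i-1}}+\zeta_i$ has mean $w_i$, and $U_i(t)$ has mean $\bar U_i(t)$. Denote the event \eqref{tube} by $\mathcal T$. Under $\PP$ the large jumps form a Poisson process independent of $Z$, so
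$$
\PP[\mathcal E]=e^{-\bar\nu T}\prod_{i\in I}a_i\Lambda_{j_i}(\theta_i)\cdot\widetilde\EE\Big[\mathbf 1_{\mathcal T}\exp\sum_i\big(a_iG(\theta_i)-\theta_i\cdot\Delta_i\big)\Big].
$$
On $\mathcal T$, summation by parts gives $\sum_i\theta_i\cdot(\Delta_i-w_i)\le cv$. Together with \eqref{durations} and \eqref{kkt}, this yields
\begin{equation}\label{PE}
\PP[\mathcal E]\ge e^{-\Xi-|I|}\,\widetilde\PP[\mathcal T].
\end{equation}

By Lemma \ref{tube.lm}, $\widetilde\PP[\mathcal T]\ge\exp(-C(N+V/\rho^2))$, where
$$
V=\sum_ia_i\Big(\tr\Gamma+\int_{|z|\le\rho}|z|^2e^{\theta_i\cdot z}\nu(dz)\Big).
$$
For $R>0$ and $y\in\RR$, we have $e^y\le e^{R+1}+(ye^y-e^y+1)/R$. With $y=\theta_i\cdot z$, the integral of $ye^y-e^y+1$ against $\nu$ over $\{|z|\le\rho\}$ is at most $\theta_i\cdot\nabla G(\theta_i)-G(\theta_i)$. Hence, by \eqref{entropy},
$$
V/\rho^2\le e^{R+1}h+\mathcal H/R\le e^{R+1}h+\Xi/R.
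$$
Choose $R=C/\eta$. Step 4 and \eqref{PE} give
$$
\log\frac1{\PP[B(x)]}\le(1+\eta)\Xi+CN+e^{C/\eta}h,
$$
which implies \eqref{goal}.

\medskip
Step 6. \emph{Infinite depth.} A phase which is active for some finite depth is active for $K=\infty$. The bound obtained for each finite depth therefore holds for the measure with $K=\infty$. Letting the finite depth tend to infinity completes the proof.
\end{proof}

We now pass to the second moment. For $L\ge0$, define
$$
\psi_h(L)=\inf_{R\ge1}\Big\{\frac LR+e^Rh\Big\}.
$$
For fixed $h>0$, one has $\psi_h(L)\sim L/\log L$ as $L\to\infty$. For $0<h\le1/e$, one has $\psi_h(L)\le1+L/\log(1/h)$.

\begin{theorem}\label{moment.thm}
Let $F:D\to[0,1]$ be measurable, and let $p=\max\{\EE[F^\delta],e^{-K}\}>0$.
\begin{itemize}
\item[i.] For every $\eta\in(0,1)$,
\begin{equation}\label{mainbound}
\MM(F)\le p^{2-2\eta}\exp\Big(Cm\log(2m)+e^{C/\eta}h+T\sum_j\nu_jq_j^{-2/\eta}\Big).
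\end{equation}
For the standard weights,
\begin{equation}\label{standard}
\sum_j\nu_jq_j^{-2/\eta}\le e^{C/\eta}\int_{|z|>\rho}(|z|/\rho)^{2(d+1)/\eta}\,\nu(dz),
\end{equation}
which is finite for all $\eta$ if $X$ has moments of all orders.
\item[ii.] If the jumps of $X$ have length at most $r\delta$ and the standard weights are used, then
$$
\MM(F)\le p^2\exp\Big(C_r\big(m\log(2m)+\psi_h(\log(1/p))\big)\Big),
$$
where $C_r$ depends only on $d$ and $r$.
\end{itemize}
\end{theorem}

\begin{remark}
Some enlargement of the pay-off is unavoidable. For any $\QQ$ dominating $\PP$, the set $\{d\PP/d\QQ\ge\frac12\}$ has $\PP$-probability at least $\frac12$, and each of its subsets $A$ has $\MM(\mathbf 1_A)\ge\PP[A]/2$. If $\PP$ has no atoms, these subsets can have arbitrarily small positive probability.
\end{remark}

\begin{proof}
Since $F^\delta\ge F(x)$ on $B(x)$, we have $F(x)\max\{\PP[B(x)],e^{-K}\}\le p$ for every $x$. Theorem \ref{point.thm} and H\"older's inequality give
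$$
\MM(F)\le p^{1-\eta}\,\EE[FW]\le p^{1-\eta}\,\EE[F]^{1-\eta}\,\EE[W^{1/\eta}]^\eta\le p^{2-2\eta}\,\EE[W^{1/\eta}]^\eta.
$$
We bound the last factor by the Cauchy--Schwarz inequality, Lemma \ref{count.lm} and the Poisson formula
$$
\EE\Big[\prod_{i\in I}q_{j_i}^{-2/\eta}\Big]=\exp\Big(T\sum_j\nu_j(q_j^{-2/\eta}-1)\Big).
$$
This proves \eqref{mainbound}. Inequality \eqref{standard} follows from $1/q_j\le C(|z|/\rho)^{d+1}$ for $z\in E_j$.

For bounded jumps, put $L=\log(1/p)$. Since $T\bar\nu\le h$, part i provides a constant $C'\ge1$, depending on $d$ and $r$, such that
$$
\MM(F)\le p^2\exp\big(2\eta L+Cm\log(2m)+e^{C'/\eta}h\big).
$$
For $R>C'$, the choice $\eta=C'/R$ makes the exponent $2C'L/R+Cm\log(2m)+e^Rh$. For $1\le R\le C'$, the bound with this exponent follows from $\MM(F)\le2$. It remains to minimize over $R$.
\end{proof}

The next theorem identifies the processes for which a bound like \eqref{mainbound} is possible, and shows that the function $\psi_h$ cannot be improved.

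\begin{theorem}\label{sharp.thm}${}$
\begin{itemize}
\item[i.] Fix $\delta$ and an admissible grid. The following are equivalent.
\begin{itemize}
\item[(a)] $\sum_j\nu_j^\eta<\infty$ for every $\eta>0$.
\item[(b)] There are a probability measure $\QQ$ dominating $\PP$ and constants $C_\eta$ such that $\MM(\mathbf 1_A)\le C_\eta\PP[A^\delta]^{2-\eta}$ for every event $A$ and every $\eta\in(0,1)$.
\end{itemize}
Under (a), the measure of Section \ref{constr.sec}, with $K=\infty$ and suitable weights, satisfies (b).
\item[ii.] Let $X$ be a compound Poisson process on $\RR$ with rate $h/T>0$ and equally likely jumps $\pm2\delta$. For every $\QQ$ dominating $\PP$, there are events $A$ of arbitrarily small probability $p=\PP[A]=\PP[A^\delta]>0$ such that
$$
\MM(\mathbf 1_A)\ge p^2\exp\big(\tfrac16\psi_h(\log(1/p))\big).
$$
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Number the cells by decreasing mass, and take $q_j=1/(j(j+1))$. Since $j\nu_j^\eta$ is bounded for every $\eta>0$, the series in \eqref{mainbound} converges for every $\eta$. This gives (b).

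For the other statements we use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{cs}
\PP[A]^2\le\QQ[A]\,\MM(\mathbf 1_A).
\end{equation}
Assume (b). For $u\in\mathbb Z^d$, let $A_u=\{x:x_T\in\delta(u+[0,1)^d)\}$ and $\pi_u=\PP[A_u]$. The set $A_u^\delta$ is covered by the $A_{u'}$ with $|u'-u|_\infty\le1$. By \eqref{cs} and Young's inequality,
$$
\pi_u^\eta\le(C_\eta\QQ[A_u])^{\eta/2}\big(\PP[A_u^\delta]^\eta\big)^{1-\eta/2}\le C_\eta'\QQ[A_u]+\frac1{2e3^d}\sum_{|u'-u|_\infty\le1}\pi_{u'}^\eta.
$$
Multiply by $e^{-\alpha|u|_\infty}$, with $0<\alpha\le1$, and sum over $u$. This gives $\sum_ue^{-\alpha|u|_\infty}\pi_u^\eta\le2C_\eta'$. Letting $\alpha\to0$, we find $\sum_u\pi_u^\eta<\infty$.

Now choose a bounded set $O$ with $\PP[bT+Z_T\in O]\ge\frac12$. Considering paths with a single large jump, we get $\PP[X_T\in O+E_j]\ge\frac12Te^{-\bar\nu T}\nu_j$. Each set $O+E_j$ meets a bounded number of the cubes $\delta(u+[0,1)^d)$, and each cube meets a bounded number of these sets. This proves (a).

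For part ii, let $k\ge2h$ be an integer. Prescribing that $X$ has exactly $k$ jumps, with given signs, defines $2^k$ disjoint events. Each has probability $p=e^{-h}h^k/(2^kk!)$. As $X$ takes values in $2\delta\mathbb Z$, each of them, viewed as a set of paths with values in this lattice, has the same probability as its enlargement. One of them has $\QQ[A]\le2^{-k}$, and then $\MM(\mathbf 1_A)\ge2^kp^2$ by \eqref{cs}. Take $R=\log(2k/h)>1$. Then $\log(1/p)\le h+kR$, so that $\psi_h(\log(1/p))\le h+3k\le6k\log2$.
\end{proof}

\section{Examples}\label{ex.sec}

In this section we take $K=\infty$ and the standard weights. To allow discrete monitoring, we fix a finite, possibly empty, set of dates and include it in every grid. We write
$$
d_S(x,y)=\inf_\lambda\sup_{t\le T}\max\{|\lambda(t)-t|,\,|x_t-y_{\lambda(t)}|\}
$$
for the Skorokhod distance computed with time changes that fix these dates.

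\paragraph{General asymptotic regimes}
Let $(X^\varepsilon)$ be a family of L\'evy processes with Gaussian covariances $\Gamma^\varepsilon$ and L\'evy measures $\nu^\varepsilon$. We assume:
\begin{itemize}
\item[(M)] For every $s\ge2$, $\ \sup_\varepsilon\big(|\EE X_1^\varepsilon|+\tr\Gamma^\varepsilon+\int|z|^s\nu^\varepsilon(dz)\big)<\infty$.
\end{itemize}
If $X$ has moments of all orders and $\varepsilon\le1$, this holds for the small-noise scaling $\varepsilon X_{t/\varepsilon}$, for the short-maturity scaling $X_{\varepsilon t}$, and for the fixed process $X$. The tails may be Gaussian, exponential, Weibull or lognormal. They may also be irregular, or of different types in different directions.

Given a speed $L_\varepsilon\to\infty$, let $\delta_\varepsilon=1/\log L_\varepsilon$. Under (M) the drift $b$ is $O(1/\delta_\varepsilon)$. There is thus an admissible grid with mesh at most $\delta_\varepsilon$ and $m=O(\delta_\varepsilon^{-2})$. Let $\QQ^\varepsilon$ be the corresponding measure, and $\MM_\varepsilon$ the second moment. By \eqref{standard}, the exponent in \eqref{mainbound} is bounded by a power of $\log L_\varepsilon$. Hence, for each $\eta\in(0,1)$ and uniformly over measurable $F:D\to[0,1]$,
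\begin{equation}\label{regime}
\MM_\varepsilon(F)\le e^{o(L_\varepsilon)}\,\EE[F^{\delta_\varepsilon}(X^\varepsilon)]^{2-2\eta}.
\end{equation}

\begin{proposition}
Assume (M). Let $A_\varepsilon$ be events whose probabilities $p_\varepsilon=\PP[X^\varepsilon\in A_\varepsilon]>0$ satisfy $\liminf_{\varepsilon\to0}L_\varepsilon^{-1}\log(1/p_\varepsilon)>0$ and
\begin{equation}\label{stable}
\lim_{\alpha\downarrow0}\liminf_{\varepsilon\to0}\frac{\log\PP[d_S(X^\varepsilon,A_\varepsilon)\le\alpha]}{\log p_\varepsilon}=1.
\end{equation}
Then $\MM_\varepsilon(\mathbf 1_{A_\varepsilon})=p_\varepsilon^{2-o(1)}$.
\end{proposition}
\begin{proof}
For fixed $\alpha$ and small $\varepsilon$, we have $A_\varepsilon^{\delta_\varepsilon}\subset\{d_S(\cdot,A_\varepsilon)\le\alpha\}$. Apply \eqref{regime}, let $\alpha$ and $\eta$ tend to zero, and recall that $\MM_\varepsilon(\mathbf 1_{A_\varepsilon})\ge p_\varepsilon^2$.
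\end{proof}

Condition \eqref{stable} plays the role of the usual requirement that the event be a continuity set of the rate function, but it does not presuppose that a rate function exists. This matters because a full large deviation principle in the Skorokhod topology can fail, for instance for Weibull jumps \cite{bbrz}.

\paragraph{Non-concave pay-offs with small noise}
We turn to the setting of \cite{gt}, where $X^\varepsilon_t=\varepsilon X_{t/\varepsilon}$ and a measurable pay-off $P=e^H\ge0$ is embedded in the family $P^{1/\varepsilon}$. We keep their first assumption:
\begin{itemize}
\item[(A1)] $\int_{|z|>1}e^{\lambda_0|z|}\nu(dz)<\infty$ for some $\lambda_0>0$.
\end{itemize}
We use the measure $\QQ^\varepsilon$ above, with $L_\varepsilon=1/\varepsilon$. Let $\mathcal V_r$ be the set of paths which start at $0$ and have total variation at most $r$.

\begin{proposition}\label{gt.prop}
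Assume (A1) and the following conditions.
\begin{itemize}
\item[i.] For every $r$, $P$ is bounded on $\mathcal V_r$, and $P(x)-P(y)\to0$ as $d_S(x,y)\to0$, uniformly over $y\in\mathcal V_r$.
\item[ii.] $\limsup_{\varepsilon\to0}\varepsilon\log\EE[P(X^\varepsilon)^{\gamma/\varepsilon}]<\infty$ for some $\gamma>2$.
\item[iii.] $\liminf_{\varepsilon\to0}\varepsilon\log\EE[P(X^\varepsilon)^{1/\varepsilon}]>-\infty$.
\end{itemize}
Then
$$
\lim_{\varepsilon\to0}\varepsilon\log\frac{\MM_\varepsilon(P^{1/\varepsilon})}{\EE[P(X^\varepsilon)^{1/\varepsilon}]^2}=0.
$$
\end{proposition}

\begin{remark}
Condition i holds for every continuous function of finitely many monitored prices, continuous-time averages, and running maxima and minima. For averages, use $\int_0^T|f(\lambda(t))-f(t)|\,dt\le2\alpha\operatorname{TV}(f)$ when $\sup_t|\lambda(t)-t|\le\alpha$. Condition ii is automatic for bounded pay-offs. Thus basket, Asian and lookback puts, calls and straddles are covered whenever ii and iii hold. The process may have a Gaussian part, and Merton's model is allowed.
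\end{remark}

\begin{proof}
Let $U=\{x:d_S(x,\mathcal V_r)<\alpha\}$. We first show that, for every $\alpha>0$,
\begin{equation}\label{tight}
\limsup_{\varepsilon\to0}\varepsilon\log\PP[X^\varepsilon\notin U]\le g_*T-\lambda_0r/\sqrt d.
\end{equation}
Here $g_*\ge0$ is an upper bound for $\log\EE[e^{\lambda_0o\cdot X_1}]$ over the $2d$ signed coordinate vectors $o$.

Freeze $X^\varepsilon$ between the successive times at which it has moved by at least $\alpha/2$. This gives a step function within $\alpha/2$ of $X^\varepsilon$. If its variation exceeds $r$, then the first $k=\lfloor2r/\alpha\rfloor+1$ increments $\Delta_1,\dots,\Delta_k$, stopped at $T$, have total length above $r$. Then $\sum_io_i\cdot\Delta_i>r/\sqrt d$ for one of the $(2d)^k$ choices of $o_1,\dots,o_k$. For each choice, optional stopping gives $\EE[\exp(\lambda_0\sum_io_i\cdot\Delta_i/\varepsilon)]\le e^{g_*T/\varepsilon}$. This proves \eqref{tight}.

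Let $\Pi_\varepsilon=\EE[P(X^\varepsilon)^{1/\varepsilon}]^\varepsilon$. By ii and iii, it stays in a compact subset of $(0,\infty)$ for small $\varepsilon$. Fix $\omega>0$. By the bound $d\PP/d\QQ^\varepsilon\le2$, H\"older's inequality, ii and \eqref{tight}, we can choose $r$ so that, for every $\alpha$,
$$
\limsup_{\varepsilon\to0}\MM_\varepsilon(P^{1/\varepsilon}\mathbf 1_{U^c})^{\varepsilon/2}\le\omega.
$$
Next choose $\alpha$ so that $|P(x)-P(y)|\le\omega$ whenever $y\in\mathcal V_r$ and $d_S(x,y)\le2\alpha$. Let $\beta>0$ bound $P$ on $U$, and put $F=(P/\beta)^{1/\varepsilon}\mathbf 1_U$. For small $\varepsilon$ we have $F^{\delta_\varepsilon}\le((P+2\omega)/\beta)^{1/\varepsilon}$. Minkowski's inequality and \eqref{regime} give
$$
\MM_\varepsilon(P^{1/\varepsilon}\mathbf 1_U)^{\varepsilon/2}\le(1+o(1))\,\beta^\eta(\Pi_\varepsilon+2\omega)^{1-\eta}.
$$
Add the two contributions, let $\eta\to0$, and then let $\omega\to0$. We obtain $\MM_\varepsilon(P^{1/\varepsilon})^{\varepsilon/2}\le\Pi_\varepsilon+o(1)$. Jensen's inequality gives $\MM_\varepsilon(P^{1/\varepsilon})^{\varepsilon/2}\ge\Pi_\varepsilon$, and the result follows.
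\end{proof}

\paragraph{Power tails}
If $\nu$ has a density that decays like a power, Theorem \ref{sharp.thm} shows that no measure serves all events. We can, however, treat pay-offs that do not depend on the precise size of very large jumps.

Let $X$ be any L\'evy process and let $r\ge1$. Let $X'$ be obtained by shortening to length $r\delta$ every jump longer than that. This is a L\'evy process with the same $b$ and $h$. Sample $X'$ under its measure $\QQ$, and restore the true jumps from their conditional law under $\PP$. The likelihood ratio remains that of $X'$. Consequently, if $0\le F(X)\le F'(X')\le1$, the second moment for $F$ obeys the bound of Theorem \ref{moment.thm}(ii) for $F'$ and $X'$.

Suppose, for example, that $F$ depends only on the exit time from the open ball of radius $r\delta/2$ centered at the origin, and on the path before that time. Then one may take $F'=F$, and no moment of $X$ is needed.

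\begin{proposition}\label{power.prop}
Suppose that $\EE|X_1|^a<\infty$ for some $a\in(1,2]$, and let $X_t^\varepsilon=\varepsilon X_{t/\varepsilon}$. Fix $\delta$, $r$ and a grid which is admissible for all small $\varepsilon$. Let $A$ and $A'$ be events such that $X^\varepsilon\in A$ implies $(X^\varepsilon)'\in A'$. Assume that $p_\varepsilon=\PP[X^\varepsilon\in A]$ is bounded below by a power of $\varepsilon$, and that $\PP[(X^\varepsilon)'\in(A')^\delta]=O(p_\varepsilon)$. Then the estimator of $p_\varepsilon$ just described has second moment $O(p_\varepsilon^2)$.
\end{proposition}
\begin{proof}
Such a grid exists because the drift $b$ of $X^\varepsilon$ converges to $\EE X_1$. The activity of $X^\varepsilon$ satisfies $h=O(\varepsilon^{a-1})$. Taking $R=(a-1)\log(1/\varepsilon)$ shows that $\psi_h(L)$ is bounded when $L=O(\log(1/\varepsilon))$. Now apply Theorem \ref{moment.thm}(ii).
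\end{proof}

Bounded relative error is the guarantee obtained in \cite{cbrz,wr} by schemes designed for regularly varying jumps. Here it follows from the same inequality as Proposition \ref{gt.prop}.

\section{Cost of the estimator}\label{impl.sec}

By Theorem \ref{moment.thm}, a depth $K\ge\log(1/\EE[F])$ gives the same bounds as $K=\infty$. With a finite depth, Lemma \ref{explosion.lm} shows that a simulated path has on average at most $C(h+m\log(2K))$ phases.

The phases of a path do not depend on the hidden variables $(n,u)$. The density $d\QQ/d\PP$ is therefore the likelihood of a hidden Markov chain, with $O(K^{d+2})$ states $(n_{l(i)},u_i)$ and one absorbing state for the original dynamics. The forward recursion evaluates it in $O(NK^{2d+2})$ arithmetic operations, given the values of $\vartheta$, $G$ and $\Lambda_j$. In fixed dimension, this cost is polynomial in the logarithm of the inverse price.

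This count assumes that the Esscher transforms of $Z$ can be simulated up to an exit time, and that the tilted laws on the cells can be sampled. We do not study the error caused by approximating these steps. Our constants are large, and we report no numerical experiments. For a single concave log-payoff, the estimator of \cite{gt} is much simpler to use.

\section*{Appendix}

The first step of the next proof is the argument of B\'ar\'any and Grinberg \cite{bg}, with a linear objective added to keep track of probabilities.

\begin{lemma}\label{round.lm}
Let $\chi_1,\dots,\chi_n$ be independent centered random vectors in $\RR^d$ with $|\chi_i|\le1$. Then
$$
\PP\Big[\max_{k\le n}|\chi_1+\dots+\chi_k|\le4d+1\Big]\ge e^{-Cn}.
$$
\end{lemma}
\begin{proof}
Partition the unit ball into $n_0=n_0(d)$ Borel pieces of diameter at most $1/4$. We prove the bound $n_0^{-2n}$ by induction on $n$, the case $n=0$ being trivial. For each $i$, consider the pieces $\alpha$ in which $\chi_i$ falls with probability $\pi_{i\alpha}>0$. Let $y_{i\alpha}$ be the conditional mean of $\chi_i$ on piece $\alpha$.

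For $k=1,\dots,n$ we construct probability vectors $f^k_1,\dots,f^k_k$ on these pieces. Consider the polytope of $k$-tuples of probability vectors $(f_1,\dots,f_k)$ such that
$$
\sum_{i\le k}\sum_\alpha f_{i\alpha}y_{i\alpha}=0,\qquad\operatorname{supp}f_i\subset\operatorname{supp}f_i^{k-1}\quad(i<k).
$$
Let $f^k$ be a vertex which minimizes $\sum_{i\le k}\sum_\alpha f_{i\alpha}\log(1/\pi_{i\alpha})$. The polytope contains $(f^{k-1},\pi_k)$, and $\pi_k$ has entropy at most $\log n_0$. The minimum is therefore at most $k\log n_0$. There are $k+d$ linear equations besides the support conditions, so a vertex has at most $k+d$ nonzero entries. Hence all but at most $d$ of the $f_i^k$ are point masses.

For each $i$, choose $\alpha_i\in\operatorname{supp}f_i^n$ with $\pi_{i\alpha_i}$ maximal. Then $\prod_i\pi_{i\alpha_i}\ge n_0^{-n}$. Moreover $\alpha_i\in\operatorname{supp}f_i^k$ for every $k\ge i$. In the identity
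$$
\sum_{i\le k}y_{i\alpha_i}=\sum_{i\le k}\Big(y_{i\alpha_i}-\sum_\alpha f^k_{i\alpha}y_{i\alpha}\Big),
$$
at most $d$ terms on the right are thus nonzero. These partial sums are bounded by $2d$.

Condition on the event that $\chi_i$ lies in piece $\alpha_i$ for all $i$. The residuals $\chi_i'=\chi_i-y_{i\alpha_i}$ are then independent, centered and bounded by $1/4$. Apply the induction hypothesis to the $\lfloor n/2\rfloor$ vectors $2(\chi'_{2j-1}+\chi'_{2j})$. With conditional probability at least $n_0^{-n}$, all partial sums of the $\chi_i$ are bounded by $2d+(4d+1)/2+1/4\le4d+1$.
\end{proof}

To apply this to a process, we must truncate its increments without changing their mean.

\begin{lemma}\label{trunc.lm}
Let $Y$ be a centered L\'evy process with jumps of length at most $1$ and $\EE|Y_a|^2\le1$. There is a function $f$ of $(Y_t)_{t\le a}$ such that $0\le f\le3$, $\EE[f]=1$, $\EE[fY_a]=0$, and $f=0$ unless $\sup_{t\le a}|Y_t|\le9$.
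\end{lemma}
\begin{proof}
Let $\sigma_1$ be the first time at which $|Y_t|\ge4$, and $\sigma_2$ the first later time at which $|Y_t-Y_{\sigma_1}|\ge4$. Kolmogorov's inequality gives $\PP[\sigma_1\le a]\le1/16$. So the event $O=\{\sigma_2>a\}$ has probability at least $255/256$. On $O$ we have $\sup_{t\le a}|Y_t|\le9$.

Fix $u\in\RR^d$, and put $\zeta_t=u\cdot Y_t$ and $\mu=\EE|\zeta_a|$. Since $|\zeta|$ is a submartingale, the strong Markov property gives
$$
\EE[|\zeta_a|\mathbf 1_{O^c}]\le\EE[|\zeta_{\sigma_1}|\mathbf 1_{\sigma_2\le a}]+\EE[|\zeta_a-\zeta_{\sigma_1}|\mathbf 1_{\sigma_1\le a}]\le\frac\mu{16}+\frac\mu{16}.
$$
As $\EE\zeta_a^+=\EE\zeta_a^-=\mu/2$, it follows that $\EE[\zeta_a^+\mathbf 1_O]\ge3\mu/8$. Let $f_u$ be the density proportional to $\mathbf 1_O(1+\mathbf 1_{\zeta_a>0})$. Then $f_u\le3$ and $u\cdot\EE[f_uY_a]\ge0$.

The set $\{\EE[fY_a]:0\le f\le3\cdot\mathbf 1_O,\ \EE[f]=1\}$ is convex, and it is compact by weak$^*$ compactness. We have shown that no hyperplane strictly separates it from $0$. It therefore contains $0$.
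\end{proof}

\begin{lemma}\label{tube.lm}
Let $0=s_0\le\dots\le s_N$. Let $Y$ be a centered process with $Y_0=0$ and independent increments, which evolves as a L\'evy process with jumps of length at most $\rho$ on each $[s_{i-1},s_i]$. Put $V=\EE|Y_{s_N}|^2$. Let $\chi_1,\dots,\chi_N$ be centered, bounded by $\rho$, and independent of $Y$ and of each other. Let $c=36d+18$. With probability at least $\exp(-C(N+V/\rho^2))$, for all $i$ and all $t\in[s_{i-1},s_i]$,
$$
\Big|Y_t+\sum_{k<i}\chi_k\Big|\le c\rho\qquad\text{and}\qquad\Big|Y_{s_i}+\sum_{k\le i}\chi_k\Big|\le c\rho.
$$
\end{lemma}
\begin{proof}
By scaling, assume $\rho=1$. Cut the intervals into a total of $n\le N+V$ blocks, on each of which the increment of $Y$ has second moment at most $1$. Reweight each block by the density of Lemma \ref{trunc.lm}. The new measure is at most $3^n$ times the original one.

Under the new measure, the block increments and the $\chi_i$ are independent, centered and bounded by $9$. Within a block, $Y$ stays within $9$ of its initial value. List these $n+N$ vectors in chronological order, with $\chi_i$ after the blocks of the $i$-th interval. By Lemma \ref{round.lm}, all their partial sums are bounded by $9(4d+1)$ with probability at least $e^{-C(n+N)}$. Since $9(4d+1)+9=c$, the lemma follows.
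\end{proof}

\begin{thebibliography}{99}

\bibitem{augeri} F.~Augeri, \emph{A transportation approach to the mean-field approximation}, arXiv:1903.08021.

\bibitem{bg} I.~B\'ar\'any and V.~S. Grinberg, \emph{On some combinatorial questions in finite-dimensional spaces}, Linear Algebra Appl., 41 (1981).

\bibitem{bbrz} M.~Bazhba, J.~Blanchet, C.-H. Rhee and B.~Zwart, \emph{Sample path large deviations for L\'evy processes and random walks with Weibull increments}, Ann. Appl. Probab., 30 (2020).

\bibitem{bnw} J.~A. Bucklew, S.~Nitinawarat and J.~Wierer, \emph{Universal simulation distributions}, IEEE Trans. Inform. Theory, 50 (2004).

\bibitem{cbrz} B.~Chen, J.~Blanchet, C.-H. Rhee and B.~Zwart, \emph{Efficient rare-event simulation for multiple jump events in regularly varying random walks and compound Poisson processes}, arXiv:1706.03981.

\bibitem{dm} A.~Deo and K.~Murthy, \emph{Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers}, arXiv:2102.07060.

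\bibitem{dw} P.~Dupuis and H.~Wang, \emph{Importance sampling, large deviations, and differential games}, Stoch. Stoch. Rep., 76 (2004).

\bibitem{gt} A.~Genin and P.~Tankov, \emph{Optimal importance sampling for L\'evy processes}, arXiv:1608.04621.

\bibitem{ghs} P.~Glasserman, P.~Heidelberger and P.~Shahabuddin, \emph{Asymptotically optimal importance sampling and stratification for pricing path-dependent options}, Math. Finance, 9 (1999).

\bibitem{gw} P.~Glasserman and Y.~Wang, \emph{Counterexamples in importance sampling for large deviations probabilities}, Ann. Appl. Probab., 7 (1997).

\bibitem{gr} P.~Guasoni and S.~Robertson, \emph{Optimal importance sampling with explicit formulas in continuous time}, Finance Stoch., 12 (2008).

\bibitem{js} S.~Juneja and P.~Shahabuddin, \emph{Simulating heavy tailed processes using delayed hazard rate twisting}, ACM Trans. Model. Comput. Simul., 12 (2002).

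\bibitem{leonard} C.~L\'eonard, \emph{Large deviations for Poisson random measures and processes with independent increments}, Stochastic Process. Appl., 85 (2000).

\bibitem{ls} J.~Lynch and J.~Sethuraman, \emph{Large deviations for processes with independent increments}, Ann. Probab., 15 (1987).

\bibitem{mog} A.~A. Mogulskii, \emph{Large deviations for processes with independent increments}, Ann. Probab., 21 (1993).

\bibitem{ps} J.~Pan and T.~Schorlepp, \emph{Computing rare events in L\'evy-driven systems via optimal control}, arXiv:2611.19481.

\bibitem{pruitt} W.~E. Pruitt, \emph{The growth of random walks and L\'evy processes}, Ann. Probab., 9 (1981).

\bibitem{sb} J.~S. Sadowsky and J.~A. Bucklew, \emph{On large deviations theory and asymptotically efficient Monte Carlo estimation}, IEEE Trans. Inform. Theory, 36 (1990).

\bibitem{shtarkov} Yu.~M. Shtarkov, \emph{Universal sequential coding of single messages}, Problems Inform. Transmission, 23 (1987).

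\bibitem{sf} Y.~Song and G.~Fellouris, \emph{Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions}, arXiv:2509.14596.

\bibitem{wr} X.~Wang and C.-H. Rhee, \emph{Strongly efficient rare-event simulation for regularly varying L\'evy processes with infinite activities}, arXiv:2309.13820.

\bibitem{willems} F.~M.~J. Willems, \emph{Coding for a binary independent piecewise-identically-distributed source}, IEEE Trans. Inform. Theory, 42 (1996).

\end{thebibliography}

\end{document}
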